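# The Price of Handover from an Expert Who Keeps Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative Bayesian optimisation, an expert gives accept/reject labels, and a handover guarantee bounds the number of labels needed to model her belief. Xu, Adachi, Jones and Osborne proved such a guarantee for a fixed belief. They also proposed, and left open, a model in which the expert takes a gradient step on every experimental result. We determine its label complexity, up to one logarithm, for Matérn kernels of smoothness $\nu>1$ in dimension $d$. (1) Lower bound: on some sequence of $T$ experiments, every method needs $\Omega(T^{d/(2\nu+d)})$ labels, even if it knows the objective, the learning rate and all future experiments. (2) Upper bound: $O(T^{d/(2\nu+d)}\log T)$ labels suffice whenever the optimiser uses the labels only through the fitted model. If that model may be wrong in $W$ rounds, the answer becomes $\min\{T^{d/(2\nu+d)},T/W\}$. In contrast, an expert who updates by Bayes' rule needs a number of labels independent of $T$.

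## 1 Introduction

Bayesian optimisation (BO) is often run together with a domain expert whose time is limited. Xu et al. [1] made this concern precise. Their expert rejects a point $x$ with probability $S(g(x))$, where $S$ is the logistic function and $g$ lies in a reproducing kernel Hilbert space (RKHS). Their algorithm, COBOL, requests a label only when its confidence interval for $g$ is wide. Its *handover guarantee* bounds the number of labels by $O(\gamma_T^2\log(T\mathcal N/\delta))$, where $\gamma_T$ is the maximum information gain and $\mathcal N$ is a covering number. The proof does not depend on how candidates are generated.

A real expert also reads the experimental results. Appendix I.1 of [1] suggests modelling her by gradient ascent on the log-likelihood, and leaves the analysis open.

One might expect this extension to be free. The only unknown is still the initial belief, and its influence never grows in RKHS norm. However, an opinion can have unit norm while being too small at every point to show in the labels. We prove that suitably ordered experiments turn such an opinion into an error of constant size. They can do so for $T^{d/(2\nu+d)}$ different opinions in turn.

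**Contributions.**

1. **Lower bound.** A gradient-learning expert requires $\Omega(\gamma_T)$ labels for Matérn kernels with $\nu>1$. The experiments can be chosen to pass COBOL's no-harm test. For the squared exponential kernel in dimension at least two, the label count is also unbounded.
2. **Matching handover guarantee.** For every continuous kernel, $O(\gamma_T\log T)$ labels suffice. For Matérn kernels and fixed schedules, the dependence on the accuracy and the learning rate also matches up to logarithms.
3. **Labels against errors.** We determine, up to one logarithm, the trade-off between labels and rounds with an inaccurate model. With boundedly many labels, the model can be wrong in a constant fraction of all rounds.

## 2 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k$ be a continuous kernel with $k(x,x)\le1$. Write $\mathcal H$ for its RKHS, $\|\cdot\|$ for the norm, and $\phi(x)=k(x,\cdot)$. In round $t\le T$, an optimiser chooses $x_t$ and observes a possibly noisy value $y_t$ of the objective $f$. We call $(x_t)$ the *schedule*.

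**Assumption 2.1 (labels).** In round $t$ the expert has a belief $g_t\in\mathcal H$. Each label requested at $x$ is a fresh Bernoulli variable with mean $S(g_t(x))$.

**Assumption 2.2 (bounded belief).** The initial belief is unknown, with $\|g_1\|\le B$ for a known $B\ge1$. We consider only the rounds before $\|g_t\|_\infty$ first exceeds $B$.

The second condition keeps the labels from saturating, as the norm bound does in [1]. It never stops the process in our lower bounds.

**Expert learning model.** Fix a known $\lambda\in(0,1]$. With a Gaussian likelihood, the proposal of [1] is the *gradient expert*
$$g_{t+1}=g_t+\lambda\,(y_t-g_t(x_t))\,\phi(x_t).\tag{1}$$
For comparison, the *Bayesian expert* holds the Gaussian process posterior mean with prior mean $g_1$:
$$g_t=\arg\min_g\ \|g-g_1\|^2+\lambda\sum_{s<t}(y_s-g(x_s))^2 .$$

**Handover rules.** In each round, a rule sees the past experiments, requests any number of labels, and publishes a model $\hat g_t$. Then $x_t$ is chosen. Fix $\tau\in(0,1]$ and $\delta\in(0,1/4]$. The width $2\tau$ plays the role of the threshold $g_{\rm thr}$ in [1].

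A round is a *lapse* if $\|\hat g_t-g_t\|_\infty>\tau$. A rule is *valid* if, for every $g_1$, it has no lapse with probability at least $1-\delta$. Its total number of labels is $Q$.

We distinguish three kinds of optimiser.

- It is *open-loop* if $(x_t,y_t)$ depends only on $f$, $g_1$ and a random seed independent of the label noise. The seed includes the evaluation noise.
- It is *model-driven* if it may also use $\hat g_1,\dots,\hat g_t$.
- It is *unrestricted* if it may also use the raw labels.

**Example 2.3.** Let $e,\zeta,w_1,\dots,w_J$ be orthonormal and let $a$ be small. Take $J$ designs with unit features proportional to $e+aw_j$, a control with unit feature proportional to $e+a\zeta$, and a last point with feature $\zeta$. Let $\lambda=1$ and $y_t=0$.

The belief $w_j$ is at most $a$ everywhere. Alternating design $j$ with the control for $O(a^{-2})$ rounds brings it close to its projection $(w_j+\zeta-ae)/(2+a^2)$. At the last point this is about $1/2$. The other $w_i$ are unchanged, so the process can be repeated for each of them. Our lower bound produces this effect inside standard kernels at the optimal speed.

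**Notation.** Constants $c,C$ depend only on $k,\mathcal X,B$, and on any parameter declared fixed. We write $\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det(I+[k(x_s,x_t)])$. Set $\epsilon=\tau/(8B)$, and let $G\subset\mathcal X$ be a smallest set whose features form an $\epsilon/4$-net of $\phi(\mathcal X)$.

## 3 Surrogate Model of a Learning Expert

**Definitions.** Both experts satisfy $g_t=g_t^0+A_tg_1$. Here $g^0_t$ is the belief reached from $g_1=0$, and $A_t$ is a contraction. The rule can compute both. For the gradient expert,
$$A_t=E_{t-1}\cdots E_1,\qquad E_s=I-\lambda\,\phi(x_s)\otimes\phi(x_s).$$
For the Bayesian expert, $A_t=(I+\lambda\sum_{s<t}\phi(x_s)\otimes\phi(x_s))^{-1}$. In either case,
$$g_t(x)=g_t^0(x)+\langle\psi_t(x),g_1\rangle,\qquad \psi_t(x):=A_t^*\phi(x).$$
Inverse binomial sampling [2] turns labels into linear measurements of $g_1$.

**Lemma 3.1 (logit estimate).** Request labels at $x$ until the answer changes, and let $M$ be the length of the initial run. Set $Z=\pm\sum_{i\le M}1/i$, with the plus sign for a run of ones. Then $\mathbb EZ=g_t(x)$, the error is sub-Gaussian with a constant $s_B$ depending only on $B$, and the expected number of labels is at most $e^B+2$.

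Call $p\ge1$ a *belief dimension* if, for every schedule, all $\psi_t(x)$ with $t\le T$ and $x\in\mathcal X$ lie within $\epsilon/2$ of one subspace of dimension at most $p$. The subspace may depend on the schedule. Let $D_n=\inf_{\dim U\le n}\sup_x\operatorname{dist}(\phi(x),U)$.

**Lemma 3.2 (belief dimension).**

(a) For the gradient expert, $2n$ is a belief dimension whenever $D_n(1+\sqrt{\lambda T/n})<\epsilon/2$.

(b) For the gradient expert, $|G|+2\gamma_T/\log(1+\epsilon^2/16)$ is a belief dimension.

(c) For the Bayesian expert, $|G|(1+16/\epsilon^2)$ is a belief dimension.

Both lemmas are proved in Appendix A.

## 4 Algorithm and Theoretical Guarantees

### 4.1 Algorithm and Handover Guarantee

**Algorithm.** We keep a private ridge estimate $V^{-1}b$ of $g_1$ and a public estimate $\theta$. The public estimate changes only a bounded number of times, so it reveals little label noise to the optimiser.

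> **Algorithm 1.** Input: a repetition count $R$. Set $V=I$ and $b=\theta=0$. In round $t$, scanning $G$ in a fixed order:
>
> 1. *Measure.* While some $z\in G$ has $\langle\psi_t(z),V^{-1}\psi_t(z)\rangle>\epsilon^2$, let $\bar Z$ be the mean of $R$ logit estimates at $z$. Add $\psi_t(z)\otimes\psi_t(z)$ to $V$, and add $(\bar Z-g^0_t(z))\psi_t(z)$ to $b$.
> 2. *Correct.* While some $z\in G$ has $|\langle\psi_t(z),V^{-1}b-\theta\rangle|>\tau/2$, add $\pm\frac\tau4\psi_t(z)$ to $\theta$, using the sign of this inner product.
> 3. *Publish* $\hat g_t=g^0_t+A_t\theta$.

**Theorem 4.1 (handover).** Let $p$ be a belief dimension and $N=Cp\tau^{-2}\log(2/\tau)$. Algorithm 1 is valid, with $\mathbb EQ\le CNR$, in each of these cases:

(a) the optimiser is open-loop and $R=\lceil C\log(2T|G|/\delta)\rceil$;

(b) it is model-driven and $R=\lceil C\tau^{-2}\log(2T|G|/\delta)\rceil$;

(c) it is unrestricted and $R=\lceil CN\log(2N/\delta)\rceil$.

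See Appendix B for the proof. For fixed $\tau$ and $\delta$, part (b) gives $O(\gamma_T\log T)$ labels for the gradient expert. Part (c) gives $O(1)$ labels for the Bayesian expert.

Using $\hat g_t\pm\tau$ as COBOL's bounds on the belief gives a model-driven optimiser. The regret bound of [1] still holds, because its proof does not use the model of the expert.

### 4.2 Lower Bounds

In this subsection $\mathcal X=[0,1]^d$, $k(x,x)=1$, and the expert follows (1).

**Theorem 4.2 (lower bound).** Suppose that either

(a) $k$ is Matérn with $\nu>1$, $\lambda T\ge C\tau^{-d/\nu}$, and $J_*=(\lambda T/\tau^2)^{d/(2\nu+d)}$; or

(b) $k$ is squared exponential, $d\ge2$, $\lambda T\ge C$, and $J_*=(\log(\lambda T)/\log\log(\lambda T))^{d-1}$.

For $\tau$ below a constant $\tau_0$, there is a deterministic schedule with the following property. Let $\|f\|\le B-1$ and $y_t=f(x_t)$. Suppose a rule, which may know $f$ and the schedule, satisfies
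$$\mathbb P\big(|\hat g_t(x_t)-g_t(x_t)|\le\tau\ \text{ for all }t\big)\ge1-\delta\quad\text{for every }g_1.$$
Then, when $g_1=f$,
$$\mathbb EQ\ \ge\ c\,J_*\,\tau^{-2}\log(1/\delta).$$

The costly expert is therefore one who is right from the start and never changes her mind. The labels are needed to certify this.

In case (a), Lemma 3.2(a) gives $p=O(J_*)$, as shown in Appendix A. The open-loop label complexity is thus
$$\tau^{-2}\,(\lambda T/\tau^2)^{d/(2\nu+d)}$$
up to logarithmic factors, jointly in $T$, $\lambda$ and $\tau$.

The next result shows that the bound survives when many lapses are allowed.

**Theorem 4.3 (labels against lapses).** Let $k$ be Matérn with $\nu>1$, and fix $\tau\le\tau_0$, $\delta$ and $\lambda$. Let $T$ be large and $1\le W\le T/6$. Consider the rules that have at most $W$ lapses with probability at least $1-\delta$, for every $g_1$ and every model-driven optimiser. Their least worst-case expected label count $Q^*$ satisfies
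$$c\min\{T^{d/(2\nu+d)},\,T/W\}\ \le\ Q^*\ \le\ C\min\{T^{d/(2\nu+d)},\,T/W\}\log T .$$

COBOL accepts a candidate $x$ if it passes the *no-harm test*
$$\underline f_t(x)\le\min\bar f_t\quad\text{and}\quad\sigma_t(x_t^u)\le\eta\,\sigma_t(x).$$
Here $\underline f_t$ and $\bar f_t$ are the Gaussian process confidence bounds, $\sigma_t$ is the posterior standard deviation, and $x_t^u$ minimises $\underline f_t$. Appendix H.2 of [1] allows the expert to supply the candidates. The test does not exclude our schedule.

**Proposition 4.4 (the bound inside COBOL).** In Theorem 4.2(a), fix $\tau,\delta,\lambda$ and take $f=0$. Model $f$ with the kernel $k$ and a fixed regulariser. For a sufficiently large constant $\eta$, the schedule can be chosen so that every $x_t$ passes the no-harm test. On this schedule, $\mathbb EQ=\Omega(T^{d/(2\nu+d)})$ even for rules that promise accuracy only at $x_t$, and only in rounds in which they request no label.

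These three results are proved in Appendices C and D.

**Table 1.** Label bounds for fixed $\tau,\delta,\lambda$ and model-driven optimisers, with $L_T=\log T/\log\log T$.

| Expert | Linear | Squared exponential | Matérn, $\nu>1$ |
|---|---|---|---|
| Bayesian, upper | $O(1)$ | $O(1)$ | $O(1)$ |
| Gradient, upper | $O(1)$ | $O(L_T^d\log T)$ | $O(T^{d/(2\nu+d)}\log T)$ |
| Gradient, lower | – | $\Omega(L_T^{d-1})$ for $d\ge2$ | $\Omega(T^{d/(2\nu+d)})$ |

### 4.3 Related Works

**Collaborative BO.** The closest work is [1], whose guarantee is for a fixed belief. Later work also accounts for the cost of expert queries [3]. We know of no earlier label bound, upper or lower, for model (1).

For Matérn kernels, $\gamma_T\asymp T^{d/(2\nu+d)}$ [4]. This quantity also appears in regret lower bounds [5, 6], and we borrow the hidden bumps of [5]. Those results require finding bumps of vanishing height. Our rule needs only constant accuracy, so the main work is to amplify the bumps.

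**Order effects in gradient learning.** Update (1) is the kernel least-mean-squares algorithm, and we use its classical energy inequality [7]. The nearest precedent for our amplification is parameter drift in adaptive filters [8]. Adversarial orderings are also known to cause forgetting [9] and to poison training [10]. Our construction uses noiseless data and a fixed standard kernel, and finds how often amplification can occur.

**Selective sampling.** Asking whenever one cannot certify a prediction is the "knows what it knows" model [11]. Step 1 of Algorithm 1 is the variance test of [12]. Step 2 and its union bound follow lazy-update arguments from private and adaptive data analysis [13, 14].

## 5 Discussion

**Why the two experts differ.** The Bayesian operators $A_t$ decrease monotonically, so each $\psi_t(x)$ can move by a fixed distance only boundedly often. The gradient operators are products of non-commuting contractions. They let the same visible direction be refilled repeatedly from different hidden ones.

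**Limitations.** The lower bounds are worst-case over schedules. They limit every guarantee that, like the one in [1], is independent of how candidates are generated. We do not show that COBOL's own primal-dual rule produces a bad schedule, or that $\eta=3$ suffices in Proposition 4.4.

Algorithm 1 knows $\lambda$ and $k$. Unlike COBOL, it also chooses where to request labels. We have not determined the exact rates for $\nu\le1$, for the squared exponential kernel, or for unrestricted optimisers.

## 6 Conclusion

The handover guarantee extends to the gradient-learning expert proposed in [1]. For Matérn kernels with $\nu>1$, its optimal cost is the maximum information gain, up to one logarithm. This cost comes from the order dependence of gradient updates, and it disappears when the expert updates by Bayes' rule.

# Appendix

## A Proofs of Lemmas 3.1 and 3.2

We first record the energy inequality. Let $\mu\in(0,1]$ and $e_{s+1}=e_s-\mu(e_s(x_s)+\beta_s)\phi(x_s)$. Expanding the square and using $\mu\|\phi(x_s)\|^2\le1$ gives
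$$\|e_{s+1}\|^2+\mu\,e_s(x_s)^2\le\|e_s\|^2+\mu\beta_s^2.\tag{2}$$

**Proof of Lemma 3.1.** With $\pi=S(g_t(x))$,
$$\mathbb EZ=\sum_{i\ge1}\frac{\pi^i-(1-\pi)^i}{i}=\log\frac\pi{1-\pi}=g_t(x).$$
Also $\mathbb P(M\ge i)=\pi^i+(1-\pi)^i\le2S(B)^i$ and $|Z|\le1+\log M$, which gives the sub-Gaussian bound. The expected cost is $1+\frac\pi{1-\pi}+\frac{1-\pi}\pi\le e^B+2$. ∎

**Proof of Lemma 3.2.** For the gradient expert, apply (2) with $\beta_s=0$ along the reversed schedule, starting from $\phi(x)$. This gives
$$\psi_t(x)=\phi(x)-\lambda\sum_{s<t}r_s\phi(x_s),\qquad\lambda\sum_sr_s^2\le1.$$
Hence, for every unit vector $u$,
$$|\langle u,\psi_t(x)\rangle|\le|u(x)|+\Big(\lambda\sum_{s\le T}u(x_s)^2\Big)^{1/2}.\tag{3}$$

(a) Choose $U$ of dimension at most $n$ within distance $D$ of every feature, where $D(1+\sqrt{\lambda T/n})\le\epsilon/2$. The compression of $\lambda\sum_s\phi(x_s)\otimes\phi(x_s)$ to $U^\perp$ has trace at most $\lambda TD^2$. Add its top $n$ eigenvectors to $U$. For $u$ orthogonal to the resulting space, (3) is at most $D+D\sqrt{\lambda T/n}$.

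(b) Take the span of $\phi(G)$ and of the eigenvectors of $\sum_s\phi(x_s)\otimes\phi(x_s)$ with eigenvalue above $\epsilon^2/16$. There are at most $2\gamma_T/\log(1+\epsilon^2/16)$ such eigenvectors. On the orthogonal complement, each term in (3) is at most $\epsilon/4$.

(c) For $s<t$ we have $0\preceq A_s-A_t\preceq I$, so
$$\|\psi_s(z)-\psi_t(z)\|^2\le\langle\phi(z),(A_s-A_t)\phi(z)\rangle.$$
For each $z\in G$, record $\psi_1(z)$. Then record $\psi_t(z)$ whenever it is more than $\epsilon/4$ from the last record. The right side telescopes to at most $1$, so there are at most $1+16/\epsilon^2$ records. Every $\psi_t(x)$ is within $\epsilon/2$ of some record. ∎

**Kernel-specific bounds.** For the linear kernel, $D_d=0$. For the Matérn kernel, $D_n\le Cn^{-\nu/d}$ [4, Propositions 4–6]. Part (a) then gives
$$p\le C\big(\tau^{-d/\nu}+(\lambda T/\tau^2)^{d/(2\nu+d)}\big),$$
and the second term dominates when $\lambda T\ge\tau^{-d/\nu}$.

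For the squared exponential kernel with length scale $l$, truncating the series of $\exp(x\cdot x'/l^2)$ gives $D_n\le C\exp(-cn^{1/d}\log n)$. Hence $p=O(L_T^d)$ for fixed $\tau$. Theorem 4.1 now gives the upper bounds in Table 1.

## B Proof of Theorem 4.1

### B.1 Bound the Number of Measurements

Suppose step 1 has measured $n$ features $\psi^1,\dots,\psi^n$. Each multiplies $\det V$ by more than $1+\epsilon^2$. Split $V$ along the subspace given by the belief dimension and its complement. Fischer's determinant inequality gives
$$n\log(1+\epsilon^2)\le\log\det V\le p\log(1+n/p)+n\epsilon^2/4.$$
Since $\log(1+\epsilon^2)\ge3\epsilon^2/4$, we get $(n/p)\epsilon^2/2\le\log(1+n/p)$. Thus $n\le N$ on every run, and $\mathbb EQ\le NR(e^B+2)$.

### B.2 Bound the Number of Corrections

Call round $t$ *accurate* if, after step 1,
$$|\langle\psi_t(z),V^{-1}b-g_1\rangle|\le\tau/4\quad\text{for all }z\in G.$$
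In an accurate round, a correction with sign $\pm$ has $\pm\langle\psi_t(z),g_1-\theta\rangle>\tau/4$. It therefore decreases $\|g_1-\theta\|^2$ by more than $\tau^2/16$.

As long as all rounds are accurate, $\|g_1-\theta\|\le B$ and there are fewer than $K=\lceil16B^2/\tau^2\rceil$ corrections. The published error is then at most $3\tau/4$ on $G$, and at most $3\tau/4+B\epsilon/4\le\tau$ everywhere.

### B.3 Bound the Probability of an Inaccurate Round

Let $Y_i$ be the error of the $i$th measurement. Given the past, it is centred and $s_B/\sqrt R$-sub-Gaussian. After step 1, for $\psi=\psi_t(z)$ with $z\in G$,
$$\langle\psi,V^{-1}b-g_1\rangle=-\langle\psi,V^{-1}g_1\rangle+\sum_ia_iY_i,\qquad a_i=\langle\psi,V^{-1}\psi^i\rangle.$$
The first term has size at most $\epsilon B=\tau/8$, and $\sum_ia_i^2\le\langle\psi,V^{-1}\psi\rangle\le\epsilon^2$. It remains to show that $|\sum_ia_iY_i|\le\epsilon B$. We condition on the seed.

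(a) The coefficients $a_i$ are deterministic. Some round is inaccurate with probability at most
$$2T|G|\exp(-RB^2/(2s_B^2)).\tag{4}$$

(b) A *script* is a list of fewer than $K$ corrections $(t,z,\pm)$. There are at most $(2T|G|+1)^K$ scripts. For each script, consider the run in which step 2 simply executes it. In that run the published models, the schedule and the measured features are deterministic, so (4) applies.

Couple all runs by generating their labels from one sequence of uniform variables. Suppose the true run is first inaccurate in round $t$. By B.2, its earlier corrections form a script. It agrees with that script's run through step 1 of round $t$, so that run is also inaccurate. The failure probability is thus at most $(2T|G|+1)^K$ times (4).

(c) With probability at least $1-2N\exp(-RB^2/(2Ns_B^2))$, every $|Y_i|\le B/\sqrt N$. Cauchy–Schwarz then gives the claim.

In each case, the stated $R$ makes the failure probability at most $\delta$. ∎

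## C Proof of Theorem 4.2

With noiseless values, $g_t-f=A_t(g_1-f)$. Repeating an experiment $q=\lceil1/\lambda\rceil$ times maps this difference $v$ to $v-\mu v(x)\phi(x)$, where $\mu=1-(1-\lambda)^q\in[1/2,1]$. We call this a *step*. The intermediate states lie on the segment between its endpoints.

Both kernels satisfy $k\ge k_0>0$ and $\|\phi(x)-\phi(x')\|\le L|x-x'|$ on $\mathcal X$. For the Matérn kernel, the second fact uses $\nu>1$. Let $\mathbf e$ be the first coordinate vector.

### C.1 Amplify a Hidden Opinion

**Lemma C.1.** Let $\mathcal I=\{o+s\mathbf e:|s|\le s_0\}\subset\mathcal X$, and let $w\in\mathcal H$ vanish on $\mathcal I$. Starting from $v_1=w$, take steps at $x_1,\dots,x_{2n}$, where every even point is the *control* $o$. Write $r_s=v_s(x_s)$. Suppose that, for some $\alpha,\vartheta>0$:

1. either $\alpha^2\ge\sum_sw(x_s)^2$ or $\alpha\ge2\|w\|$;
2. $\|r\|_2\ge\vartheta\alpha$;
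3. some $\zeta\in\mathcal H$ vanishes at every $x_s$ and has derivative at least $1$ along $\mathcal I$.

Put $\kappa=\min\{s_0,k_0\vartheta/(40L)\}$ and $c_1=\kappa k_0\vartheta/20$. Then the controls can be moved to points $o+s_i\mathbf e\in\mathcal I$, with $\sum_is_i^2\le\kappa^2$, so that the new trajectory satisfies
$$\|\tilde v_s-w\|\le\alpha\ \text{ for all }s,\qquad|\langle\zeta,\tilde v_{2n+1}-w\rangle|\ge c_1\alpha.$$

*Proof.* **A priori bounds.** Wherever the controls are placed in $\mathcal I$, the residuals $\tilde r_s=\tilde v_s(\tilde x_s)$ satisfy
$$\|\tilde v_s-w\|\le\alpha,\qquad\|\tilde r\|_2\le2\alpha.\tag{5}$$
Under the first alternative in condition 1, this follows from (2) with $e_s=\tilde v_s-w$ and $\beta_s=w(\tilde x_s)$. Under the second, use $e_s=\tilde v_s$ and $\beta_s=0$.

**The control carries a fixed share of the residual.** Let $\rho_i=r_{2i}$ and $\rho_0=0$. Then
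$$\rho_i=(1-\mu)\rho_{i-1}-\mu\,k(x_{2i-1},o)\,r_{2i-1}.$$
The odd residuals therefore have Euclidean norm at most $4\|\rho\|_2/k_0$. By condition 2, $\|\rho\|_2\ge k_0\vartheta\alpha/5$.

**Move the control in phase with its residual.** Set $\ell_i=\kappa\rho_i/\|\rho\|_2$. By condition 3, there is $s_i$ with $|s_i|\le|\ell_i|$ and $\zeta(o+s_i\mathbf e)=\ell_i$. The feature changes $\xi_s=\phi(\tilde x_s)-\phi(x_s)$ satisfy $\sum_s\|\xi_s\|^2\le L^2\kappa^2$.

**The residuals change little.** The difference $e_s=\tilde v_s-v_s$ starts at zero and obeys
$$e_{s+1}=e_s-\mu(e_s(x_s)+\beta_s)\phi(x_s)-\mu\tilde r_s\xi_s,\qquad\beta_s=\langle\xi_s,\tilde v_s-w\rangle.$$
Here we used $\langle\xi_s,w\rangle=0$. By (5), $\|\beta\|_2\le L\kappa\alpha$ and $\sum_s|\tilde r_s|\|\xi_s\|\le2L\kappa\alpha$.

The recursion is linear. Apply (2) separately to the response to $\beta$ and to the response to each term $-\mu\tilde r_s\xi_s$. This gives
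$$\Big(\sum_se_s(x_s)^2\Big)^{1/2}\le\|\beta\|_2+\sqrt\mu\sum_s|\tilde r_s|\|\xi_s\|\le3L\kappa\alpha.$$
Since $\tilde r_s-r_s=e_s(x_s)+\beta_s$, we obtain $\|\tilde r-r\|_2\le4L\kappa\alpha$.

**The moves add up.** Only the moved controls change the component along $\zeta$. Therefore
$$|\langle\zeta,\tilde v_{2n+1}-w\rangle|=\mu\Big|\sum_i\ell_i\tilde r_{2i}\Big|\ge\mu\kappa\big(\|\rho\|_2-4L\kappa\alpha\big)\ge c_1\alpha.\qquad∎$$

To pass from an inner product to a function value, suppose that $\|u\|\le1$, $|\langle\zeta,u\rangle|\ge c$ and $\|\zeta-\sum_ib_i\phi(z_i)\|\le c/2$. Then
$$\max_i|u(z_i)|\ge\frac{c}{2\sum_i|b_i|}.\tag{6}$$

### C.2 Reduce to Testing

**Lemma C.2.** Fix a schedule. Let $\mathbb P_0$ correspond to $g_1=f$, and $\mathbb P_j$ to $g_1=f+w_j$, for $j\le J$. Let $\mathcal E_j$ be events determined by round $t_j$, with $\mathbb P_0(\mathcal E_j)\ge\pi_0>\pi_1\ge\mathbb P_j(\mathcal E_j)$. If
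$$\sum_{j:\,t_j\ge t}(A_tw_j)(x)^2\le H\quad\text{for all }t,x,$$
then $\mathbb E_0Q\ge8J\operatorname{kl}(\pi_0,\pi_1)/H$, where $\operatorname{kl}$ is the binary relative entropy.

*Proof.* We may assume $\mathbb E_0Q<\infty$. Two Bernoulli laws whose logits differ by $u$ have relative entropy at most $u^2/8$, because $S'\le1/4$. The experimental values are the same under all hypotheses. The chain rule and data processing give
$$\operatorname{kl}(\pi_0,\pi_1)\le\tfrac18\,\mathbb E_0\sum_{\text{labels }(t,x):\ t\le t_j}(A_tw_j)(x)^2.$$
Sum over $j$. ∎

We also use $\operatorname{kl}(1-\delta,\delta)\ge\frac13\log(1/\delta)$ for $\delta\le1/4$.

### C.3 The Matérn Kernel

The spectral density is at most $C(1+|\omega|)^{-2\nu-d}$. The space $\mathcal H$ is the restriction of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [15, Chapter 10].

**Sites.** Fix an integer $m>2\nu$. Let $\Gamma_i=2^{-i}\mathbb Z^d\cap\mathcal X$, and let $h=2^{-I}$ be small, with $mh\le1/12$. Set $J=\lfloor c_0h^{-d}\rfloor$ for a small constant $c_0$. In $\Gamma_I$, choose:

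- distinct centres $u_1,\dots,u_J$ whose first coordinates are at most $1/4$ and congruent to $h$ modulo $2mh$;
- distinct controls $o_1,\dots,o_J$ whose first coordinates lie in $[2/3,5/6]$.

Take $s_0=1/6$.

**Hidden opinions.** Let $\varphi:\mathbb R^d\to[0,1]$ be smooth, supported in $\{|x|<1/2\}$, with $\varphi(0)=1$. Scaling gives $\|\varphi((\cdot-u)/h)\|\le Ch^{-\nu}$. Hence, with $a=ch^\nu$,
$$w_j=a\,\varphi((\cdot-u_j)/h)$$
has norm at most $1$. These bumps have disjoint supports. Each vanishes on $\Gamma_I\setminus\{u_j\}$ and on every control segment.

**Reference block.** Start from $w_j$ and take $2n$ steps. Even steps are at $o_j$. Each odd step is at the point of the stencil $\{u_j+ih\mathbf e:0\le i\le m\}$ where the current $|v_s|$ is largest. Condition 1 of Lemma C.1 holds with $\alpha=a\sqrt n$.

To check condition 2, let $\Delta v=\sum_{i=0}^m(-1)^i\binom mi v(u_j+ih\mathbf e)$. Then $\Delta w_j=a$. For every $x$,
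$$|\Delta\phi(x)|\le C\int\min\{2,h|\omega|\}^m|\omega|^{-2\nu-d}\,d\omega\le C_1a^2,$$
where the integral converges because $m>2\nu$. By (5),
$$|\Delta v_s-a|\le C_1a^2\|r\|_1\le3C_1a\alpha^2.$$
If $\alpha^2\le1/(6C_1)$, then $\Delta v_s\ge a/2$ throughout. Every odd residual then has size at least $2^{-m-1}a$, so condition 2 holds with $\vartheta=2^{-m-1}$.

For condition 3, fix a smooth $\chi$ that is $0$ on $[0,1/3]$ and $1$ on $[1/2,1]$. Take $\zeta_j(x)=(x^{(1)}-o_j^{(1)})\chi(x^{(1)})$.

**Read-out.** Apply Lemma C.1 and let $u=(\tilde v_{2n+1}-w_j)/\alpha$. One of the two fixed functions $\chi(x^{(1)})$ and $x^{(1)}\chi(x^{(1)})$ has inner product at least $c_1/2$ with $u$ in absolute value. Approximate both, once and for all, by finite combinations of features. Then (6) gives
$$\|u\|_\infty\ge2c_2,\tag{7}$$
where $c_2\in(0,1]$ does not depend on $h$, $j$, $n$ or $c_0$.

Since $u$ is $L$-Lipschitz, $|u|\ge c_2$ on at least $ch^{-d}$ grid points. For small $c_0$, we can choose such a point $z_j$ that is neither a centre nor an earlier $z_i$. *Block $j$* consists of the perturbed steps, followed by one experiment at $z_j$ in a round that we call $t_j$.

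Run the blocks in order. Each $w_j$ vanishes at every experiment of the earlier blocks, so it reaches its own block unchanged. Thus $|(A_{t_j}w_j)(z_j)|\ge c_2\alpha$.

**Parameters.** Let $h$ be the smallest power of two that is at least $C_2(\tau^2/(\lambda T))^{1/(2\nu+d)}$. Let $n=\lceil(3\tau/(c_2a))^2\rceil$. The assumption on $\lambda T$, with its constant chosen after $C_2$, gives $a\le\tau$. Hence
$$3\tau/c_2\le\alpha\le4\tau/c_2.$$
A small $\tau_0$ ensures the smallness conditions on $h$ and $\alpha$. For large $C_2$, the blocks occupy
$$J(2nq+1)\le Ch^{-2\nu-d}\tau^2/\lambda\le T/2$$
rounds. Fill the remaining rounds arbitrarily. Note that $J\ge cJ_*$.

**Testing.** Let $\mathcal E_j=\{|\hat g_{t_j}(z_j)-f(z_j)|\le\tau\}$. Since $c_2\alpha\ge3\tau$, we have $\mathbb P_0(\mathcal E_j)\ge1-\delta$ and $\mathbb P_j(\mathcal E_j)\le\delta$.

During block $j$, $\|A_tw_j\|_\infty\le\alpha+a\le2\alpha$. The later bumps are unchanged and disjointly supported. Lemma C.2 therefore applies with $H=5\alpha^2\le C\tau^2$, which proves (a). ∎

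### C.4 The Squared Exponential Kernel

Let $k(x,x')=\exp(-|x-x'|^2/(2l^2))$ and $M\ge2$. Enumerate the grid $\{1/2\}\times\{0,1/M,\dots,1\}^{d-1}$ as $u_0,\dots,u_J$, and put $o=u_0$.

**Conditioning.** The Gram matrix of this grid has least eigenvalue $\Lambda\ge e^{-CM\log M}$. To see this in one dimension, keep the terms $i\le M$ in
$$k(s,s')=e^{-(s^2+s'^2)/(2l^2)}\sum_i\frac{(ss')^i}{l^{2i}\,i!}.$$
This reduces the claim to the Vandermonde matrix on the nodes $i/M$. The entries of its inverse are coefficients of Lagrange polynomials, so they have size at most $(2M)^M$. Taking tensor products gives the claim.

**Blocks.** Apply Gram–Schmidt to $\phi(u_0),\dots,\phi(u_J)$ to obtain $w_0,\dots,w_J$. Then $w_j$ vanishes at $u_0,\dots,u_{j-1}$. For $j\ge1$, it also vanishes on the line through $o$ in direction $\mathbf e$, because $w_j(o+s\mathbf e)=e^{-s^2/(2l^2)}w_j(o)$.

Starting from $w_j$, alternate the point of $\{u_0,\dots,u_j\}$ where $|v_s|$ is largest with the control $o$. The state stays in the span of these features, so each odd step has $r_s^2\ge\Lambda\|v_s\|^2/(J+1)$. Every step lowers $\|v_s\|^2$ by $\mu(2-\mu)r_s^2\in[\frac34r_s^2,r_s^2]$.

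With $n=\lceil(J+1)/\Lambda\rceil$, the final squared norm is at most $e^{-3/4}<1/2$. Hence $\|r\|_2^2\ge1/2$. Lemma C.1 applies with $\alpha=2$, $\vartheta=1/3$, a small constant $s_0$, and
$$\zeta(x)=2\big(x^{(1)}-\tfrac12\big)k(x,o).$$
This $\zeta$ is a multiple of $\partial_s\phi(o+s\mathbf e)|_{s=0}$, so it lies in the closed span of the features on the line. By (6), some $z_j$ on the line has $|\tilde v_{2n+1}(z_j)|\ge c_3$. End block $j$ with an experiment at $z_j$, and run blocks $1,\dots,J$ in order. Again, each $w_j$ is unchanged before its own block.

**Testing.** Use the alternatives $f+(3\tau/c_3)w_j$, with $\tau_0\le c_3/3$, and the same events as in C.3. Bessel's inequality gives $\sum_j(A_tw_j)(x)^2\le\|\psi_t(x)\|^2\le1$. So Lemma C.2 applies with $H=9\tau^2/c_3^2$.

The schedule has length at most $\lambda^{-1}e^{CM\log M}$. Taking $M=\lfloor c\log(\lambda T)/\log\log(\lambda T)\rfloor$ proves (b). ∎

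## D Proofs of Theorem 4.3 and Proposition 4.4

### D.1 Labels against Lapses

**Lower bound.** Use the first $J'=\min\{J,\lfloor T/(6W)\rfloor\}$ blocks of C.3. Replace each read-out by a pause of $2W+1$ experiments at $o_j$. The schedule still fits in $T$ rounds.

Since $w_j(o_j)=\zeta_j(o_j)=0$, the pause preserves both conclusions of Lemma C.1. By (7), under $\mathbb P_j$,
$$\|g_t-f\|_\infty\ge2c_2\alpha-a\ge5\tau$$
throughout pause $j$.

Let $\mathcal E_j$ be the event that $\|\hat g_t-f\|_\infty\le\tau$ in a majority of the rounds of this pause. Under $\mathbb P_0$, its failure implies more than $W$ lapses. Under $\mathbb P_j$, its occurrence does. Lemma C.2 gives $\mathbb E_0Q\ge cJ'$.

**Upper bound.** Theorem 4.1(b) gives the first term of the minimum. For the second, audit each round independently with probability
$$\pi=\min\{1,\ 8(K+\log(2/\delta))/W\},$$
with $K$ as in B.2. An audit estimates $g_t-g_t^0$ on $G$ from fresh labels. It then runs step 2 with these estimates in place of $\langle\psi_t(z),V^{-1}b\rangle$. With $O(\log T)$ expected labels per audit, all estimates are within $\tau/4$ with probability at least $1-\delta/2$.

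Call a round *exposed* if the model built from the current $\theta$ has error above $\tau$ before the audit coin is tossed. Suppose all estimates are accurate. By B.2, only exposed rounds can be lapses, and there are fewer than $K$ corrections. Each audit of an exposed round causes a correction, because the error then exceeds $3\tau/4$ at some point of $G$.

If $\pi=1$, there are no lapses. Otherwise, more than $W$ lapses would require fewer than $K$ audits among the first $W$ exposed rounds. By a Chernoff bound, this has probability at most $\delta/2$. The expected cost is $O((T/W)\log T)$. ∎

### D.2 Pass the No-Harm Test

Precede the blocks of C.3 by stages $i=0,\dots,I-1$. Stage $i$ evaluates each point of $\Gamma_i$ exactly $\lceil4^{i\nu}\rceil$ times. No centre lies in $\Gamma_{I-1}$, so these stages leave every $w_j$ unchanged. They occupy $O(h^{-2\nu-d})$ rounds, which is at most $T/2$ after enlarging $C_2$.

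Call the blocks stage $I$. After them, always take $x_t=x_t^u$, which passes the test for $\eta\ge1$.

All observations are zero, so the first condition of the test always holds. For the second, it suffices to show that, throughout stage $i$,
$$c\,2^{-i\nu}\le\sigma_t(x)\le C\,2^{-i\nu}\quad\text{for all }x.\tag{8}$$
With regulariser $r_0$, the posterior variance is
$$\sigma_t(x)^2=\sup\Big\{v(x)^2:\ \|v\|^2+r_0^{-1}\sum_{s<t}v(x_s)^2\le1\Big\}.$$

**Upper bound in (8).** For $i=0$, use $\sigma_t\le1$. For $i\ge1$, the Sobolev sampling inequality [16] states that
$$\|v\|_\infty\le C\big(2^{-i\nu}\|v\|+\max_{\Gamma_{i-1}}|v|\big).$$
After stage $i-1$, every feasible $v$ has $\max_{\Gamma_{i-1}}|v|\le C2^{-i\nu}$.

**Lower bound in (8).** We claim that, by the end of stage $i$, the ball of radius $2^{-i}$ about any $x$ contains $O(4^{i\nu})$ experiments. This is immediate for the preliminary grids, the disjoint stencils and the distinct read-outs.

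A moved control can enter a ball of radius $h$ only if $o_j$ lies on one of $O(1)$ grid lines parallel to $\mathbf e$. The $O(1)$ controls within $2h$ of $x$ contribute $O(nq)=O(h^{-2\nu})$ experiments. Any other contributes at most $4q\kappa^2/|o_j-x|^2$, because its squared displacements sum to at most $\kappa^2$. These contributions total $O(h^{-2})$, which proves the claim.

By the claim, a bump centred at $x$, of width $2^{-i}$ and height $c2^{-i\nu}$, is feasible. This proves (8), and the test passes with $\eta=C/c$.

**Rules that either ask or certify.** Suppose that, for at least half of the indices $j$, the rule requests a label in round $t_j$ with $\mathbb P_0$-probability at least $1/4$. Then $\mathbb E_0Q\ge J/8$.

Otherwise, consider the remaining indices, of which there are at least $J/2$. Let $\mathcal E_j$ be the event that no label is requested in round $t_j$ and $|\hat g_{t_j}(z_j)|\le\tau$. Then $\mathbb P_0(\mathcal E_j)\ge1/2$ and $\mathbb P_j(\mathcal E_j)\le1/4$. Lemma C.2 again gives $\mathbb E_0Q\ge cJ=\Omega(T^{d/(2\nu+d)})$. ∎
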